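# On the Size of Analytic Test Sets for P-Matrices and the Flat Complementary Cones of Skew-Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real matrix $M$ of order $n$ is a P-matrix exactly when the complementarity problem

$$w=Mz+q,\qquad w\geqslant 0,\quad z\geqslant 0,\quad w^Tz=0$$

has one and only one solution for every $q$. Murty asserted that, for a Q-matrix, it is enough to examine the $2n$ columns of $(I,-M)$. The short lists of test vectors proposed by Murty and Tamir are known to fail. We ask whether any short list, given by formulas in $M$, can succeed.

We prove that a list of test vectors depending real-analytically on $M$ must have at least $2^n/(10n^2)$ members. The same bound holds for polynomial or rational test vectors, whatever their degree. It holds even if $M$ is known to be a nondegenerate Q-matrix with at most one negative principal minor. The bound is best possible up to the factor $10n^2$. Analyticity cannot be weakened to smoothness, since $n^2+1$ infinitely differentiable test vectors suffice. We also prove that test vectors for rational matrices can be computed in polynomial time if and only if $\mathsf P=\mathsf{NP}$.

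The lower bound is obtained near a generic skew-symmetric matrix. There half of the complementary cones are flat, and each flat cone can be given the wrong orientation while all the others keep the right one.

---

## 1. INTRODUCTION

1.1. Given a real $n\times n$ matrix $M$ and a vector $q\in R^n$, the complementarity problem $(q,M)$ asks for $w,z\in R^n$ with

$$w=Mz+q,\qquad w\geqslant0,\quad z\geqslant0,\quad w^Tz=0. \tag{1}$$

$M$ is a *Q-matrix* if (1) is solvable for every $q$, and a *P-matrix* if all its principal minors are positive. The P-matrices are exactly the matrices for which (1) always has a unique solution (Samelson, Thrall, and Wesler [14]; Murty [12, Theorem 4.2]).

1.2. A *test vector* is a map $q\colon R^{n\times n}\to R^n$. The matrix $M$ *passes* the test $q$ if $(q(M),M)$ has exactly one solution. A P-matrix passes every test. A finite list of test vectors is a *test set* if every matrix that passes all of them is a P-matrix. It is a *weak test set* if every Q-matrix that passes all of them is a P-matrix.

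1.3. Paragraphs 4.9 and 4.10 of [12] state that the $2n$ columns of $(I,-M)$ form a weak test set. Note 4.14 of that paper suggests building an efficient recognition algorithm on this statement. Test sets with $O(n)$ members were proposed by Murty [11], Tamir [15], and Kostreva [8]. Mohan and Sridhar [9] later showed that the criteria of Murty and Tamir are incorrect for $n>3$.

These counterexamples concern particular lists. They leave room for a repair that uses somewhat more vectors, or vectors built from minors, inverses, or powers of $M$. Coxson's theorem [4] that recognizing P-matrices is co-NP-complete does not exclude such a repair, because deciding whether a single test is passed can itself be hard. We know of no published result that excludes short test sets of polynomial vectors.

1.4. Our results are the following, for $n\geqslant2$.

(a) Every weak test set of real-analytic vectors, or of rational vectors, has at least $2^n/(10n^2)$ members. No bound on degrees is assumed (Theorem 5.2 and Corollary 5.7).

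(b) There is a test set of $2^n$ vectors that are affine in $M$, and there is one of $n^2+1$ vectors of class $C^\infty$ (Section 6).

(c) Weak test sets for rational matrices can be computed in polynomial time if and only if $\mathsf P=\mathsf{NP}$ (Theorem 7.2).

The main result is (a). The constructions in (b) are routine, and serve to show that neither the exponential rate nor the regularity hypothesis in (a) can be much improved. Statement (c) covers procedures that branch, which need not be analytic.

1.5. The proof of (a) has three parts. A generic skew-symmetric matrix $K$ has $2^{n-1}$ flat complementary cones. In Section 3 we perturb $K$ so that uniqueness fails only inside one of them, now very thin. A test vector that enters this cone for many directions of perturbation must have its leading Taylor term in the hyperplane of the cone. In Section 4 we bound the ways in which these hyperplanes can share a nonzero point. In Section 5 we deduce that one analytic test vector can serve only $O(n^2)$ of the cones.

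## 2. NOTATION AND PRELIMINARIES

2.1. Throughout, $n\geqslant2$ and $[n]=\{1,\dots,n\}$. For subsets of $[n]$, $\bar\alpha$ is the complement and $\alpha\triangle\beta$ the symmetric difference. A set is *odd* or *even* according to its cardinality. The $j$th column of a matrix $A$ is $A_{\cdot j}$, the vector of ones is $e$, and $x^+$ is the positive part of $x$. We write $d_\alpha(M)=\det M_{\alpha\alpha}$, with $d_\emptyset=1$.

As in [12], $M$ is *nondegenerate* if no $d_\alpha(M)$ vanishes. A vector $q$ is *nondegenerate* for $M$ if it is not spanned by fewer than $n$ columns of $(I,-M)$.

2.2. Let $C_\alpha=C_\alpha(M)$ have $j$th column $-M_{\cdot j}$ for $j\in\alpha$ and $I_{\cdot j}$ for $j\notin\alpha$. Then $\det C_\alpha=(-1)^{|\alpha|}d_\alpha$. The *complementary cone* of $\alpha$ is $\{C_\alpha x: x\geqslant0\}$. Each representation $q=C_\alpha x$ with $x\geqslant0$ gives a solution of (1), and every solution arises in this way.

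2.3. If $d_\beta(M)\neq0$, the *principal pivot transform* on $\beta$ is $M^\beta=-C_\beta^{-1}C_{\bar\beta}$. Exchanging $w_j$ and $z_j$ for $j\in\beta$ identifies the solutions of $(q,M)$ with those of $(C_\beta^{-1}q,M^\beta)$. Directly from the definition,

$$C_\gamma(M^\beta)=C_\beta^{-1}C_{\beta\triangle\gamma},\qquad d_\gamma(M^\beta)=\frac{d_{\beta\triangle\gamma}(M)}{d_\beta(M)},\qquad (M^\beta)^\beta=M. \tag{2}$$

2.4. We use the following known facts.

(i) If $A$ is a P-matrix and $y\ne0$, then $y_i(Ay)_i>0$ for some $i$ [5].

(ii) If $M$ is nondegenerate and (1) has an odd number of solutions for one nondegenerate $q$, then $M$ is a Q-matrix [12, Corollary 6.9].

(iii) If $M$ is nondegenerate, the sum of $\operatorname{sign}d_\alpha(M)$ over the complementary cones containing $q$ is the same for all nondegenerate $q$. This integer is the *degree* of $M$ [3, Section 6.1].

(iv) Two coprime homogeneous polynomials of positive degrees $d,d'$ on $\mathbb C^{n+1}$ have a common zero set with at most $dd'$ irreducible components, all of codimension two (Bézout's theorem).

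2.5. For $J\subset[n]$ and $\beta\subset[n]$, the family $\{\beta\triangle\gamma:\gamma\subset J\}$ is a *subcube*. Its *free set* is $J$ and its *dimension* is $|J|$. A subcube of positive dimension contains an even set.

2.6. A real skew-symmetric matrix $K$ is called *generic* if its entries above the diagonal are algebraically independent over the rationals. Generic matrices are dense among skew-symmetric matrices. For generic $K$ we have $d_\alpha(K)=0$ if $\alpha$ is odd. If $\alpha$ is even, then $d_\alpha(K)$ is the square of a nonzero Pfaffian and so is positive.

Principal submatrices of a generic matrix are generic. So is $K^\beta$ for even $\beta$. Indeed, the exchange of variables in 2.3 preserves $w^Tz$, which vanishes when $w=Kz$, so $K^\beta$ is skew-symmetric. By (2), the entries of $K$ are rational functions of those of $K^\beta$ with rational coefficients, which forces algebraic independence.

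2.7. Let $K$ be generic and $\alpha$ odd. Any $n-1$ columns of $C_\alpha(K)$ belong to a nonsingular matrix $C_{\alpha\triangle\{j\}}(K)$. Hence $C_\alpha(K)$ has rank $n-1$, and a nonzero vector in its kernel has no zero coordinate.

Likewise the kernel of $K_{\alpha\alpha}$ is a line spanned by a vector with no zero coordinate. Extend this vector by zeros to $p_\alpha\in R^n$. Its support is $\alpha$, so no two of the $p_\alpha$ are parallel. Put

$$k^\alpha=p_\alpha+Kp_\alpha .$$

The two summands are supported on $\alpha$ and $\bar\alpha$ respectively. Skew-symmetry gives

$$C_\alpha(K)k^\alpha=0,\qquad p_\alpha^TC_\alpha(K)=0,\qquad p_\alpha^TC_{\bar\alpha}(K)=(k^\alpha)^T. \tag{3}$$

Thus the cone of $\alpha$ spans the hyperplane $p_\alpha^\perp$, and $k^\alpha$ has no zero coordinate. We say that $\alpha$ is *mixed on* $J$ if the numbers $k_j^\alpha$, $j\in J$, include both signs. *Mixed* alone means mixed on $[n]$.

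2.8. LEMMA. *Let $K$ be generic. A subcube with free set $J$ contains at most one odd set that is not mixed on $J$. In particular, at least $2^{n-1}-1$ odd sets are mixed.*

*Proof.* For distinct odd sets $\alpha,\beta$,

$$\sum_{j\in\alpha\triangle\beta}k_j^\alpha k_j^\beta=p_\alpha^TKp_\beta+p_\beta^TKp_\alpha=0 .$$

If both lie in the subcube, then $\emptyset\ne\alpha\triangle\beta\subset J$. If neither is mixed on $J$, the terms of the sum are nonzero and of one sign, which is impossible. ∎

This is the orthogonality relation familiar from Tucker's work on skew-symmetric systems [16].

## 3. MATRICES WITH EXACTLY ONE NEGATIVE PRINCIPAL MINOR

3.1. This section constructs the matrices that are hard to detect. Each has a pivot transform whose nonempty principal minors are all negative, that is, an N-matrix. The numbers of solutions for N-matrices were studied by Kojima and Saigal [7] and by Mohan and Sridhar [10], and their sign reversal properties by Parthasarathy and Ravindran [13]. Lemma 3.3 is a form of that theory adapted to our setting, and we include its proof. Fix a generic skew-symmetric $K$.

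3.2. LEMMA. *For every odd $\alpha$ there is a nonempty open set $U_\alpha\subset R^{n\times n}$ with the following property. If $S\in U_\alpha$, then for all sufficiently small $\varepsilon>0$ the minor $d_\alpha(K+\varepsilon S)$ is negative and all other principal minors of $K+\varepsilon S$ are positive.*

*Proof.* Scale all $p_\beta$ to unit length. For odd $\beta$, the adjugate of $K_{\beta\beta}$ is the $\beta\times\beta$ block of $a_\beta p_\beta p_\beta^T$ for some scalar $a_\beta$. Its trace is a sum of even principal minors, so $a_\beta>0$. Therefore

$$d_\beta(K+\varepsilon S)=\varepsilon a_\beta\, p_\beta^TSp_\beta+O(\varepsilon^2).$$

The even minors stay positive for small $\varepsilon$. Define $U_\alpha$ by the inequalities $p_\alpha^TSp_\alpha<0$ and $p_\beta^TSp_\beta>0$ for all odd $\beta\neq\alpha$. It contains $\theta I-p_\alpha p_\alpha^T$ whenever $\max_{\beta\ne\alpha}(p_\alpha^Tp_\beta)^2<\theta<1$. ∎

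3.3. LEMMA. *Let $\alpha$ be odd and mixed, and put $\sigma=\{j:k_j^\alpha>0\}$ and $\tau=\{j:k^\alpha_j<0\}$. Let $M$ be sufficiently close to $K$, with $d_\alpha(M)<0$ and all other principal minors positive. Then $M$ is a Q-matrix. If $(q,M)$ has more than one solution, then $x=C_\alpha(M)^{-1}q$ satisfies*

$$x\geqslant0,\qquad\text{and either}\quad x_\sigma>0\quad\text{or}\quad x_\tau>0. \tag{4}$$

*Proof.*

3.4. Write $k=k^\alpha$, $N=M^\alpha$, and $A=N^{-1}=M^{\bar\alpha}$. By (2), all nonempty principal minors of $N$ are negative. Also by (2), $\det A<0$ and all proper principal minors of $A$ are positive.

We have $(\det C_\alpha)N=-\operatorname{adj}(C_\alpha)C_{\bar\alpha}$. By (3), the right-hand side at $K$ is a nonzero multiple of $kk^T$. For $M$ close to $K$, the matrix $N$ therefore has the sign pattern of $\pm kk^T$. Its diagonal is negative, so

$$N_{ij}k_ik_j<0\qquad\text{for all } i,j. \tag{5}$$

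3.5. Let $\Lambda$ be a nonnegative diagonal matrix. We claim that every nonzero $y$ with $(A+\Lambda)y=0$ has the sign pattern of $k$ or of $-k$.

The proper principal minors of $A+\Lambda$ are positive. Hence such a $y$ has no zero coordinate, and the kernel has dimension at most one. Also $\Lambda\neq0$, so we may write $\Lambda=t\Lambda_0$ with $t>0$ and $\operatorname{tr}\Lambda_0=1$.

For each nonnegative diagonal $\Lambda_0$ of trace one, the polynomial $\det(A+t\Lambda_0)$ has a negative constant term, a positive linear coefficient, and nonnegative higher coefficients. It thus has exactly one positive root. This root and the corresponding kernel line depend continuously on $\Lambda_0$. The matrices $\Lambda_0$ form a connected set, so the signs of the products $y_iy_j$ do not depend on $\Lambda_0$. For $\Lambda_0=\operatorname{diag}(1,0,\dots,0)$, the vector $y$ is a multiple of $N_{\cdot1}$. The claim now follows from (5).

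3.6. Suppose that $(q,M)$ has two solutions. By 2.3, the problem $(x,N)$ has distinct solutions $(u;v)$ and $(u';v')$, where $u=Nv+x$ and $u'=Nv'+x$. Put $y=u-u'$. Then $y\ne0$, $Ay=v-v'$, and $y_i(Ay)_i\leqslant0$ for all $i$.

By 2.4(i), applied to the proper principal submatrices of $A$, no coordinate of $y$ vanishes. Hence $Ay=-\Lambda y$ for a nonnegative diagonal $\Lambda$. By 3.5, after interchanging the solutions if necessary, $y_\sigma>0$ and $y_\tau<0$. Thus $u_\sigma>0$ and $u'_\tau>0$, so $v_\sigma=0$ and $v'_\tau=0$. It follows that

$$x_\tau=u_\tau-N_{\tau\tau}v_\tau,\qquad x_\sigma=u'_\sigma-N_{\sigma\sigma}v'_\sigma .$$

By (5), all entries of $N_{\sigma\sigma}$ and $N_{\tau\tau}$ are negative. Since $v\neq v'$, at least one of $v_\tau$ and $v'_\sigma$ is nonzero. This proves (4).

3.7. Because $\alpha$ is mixed, (5) shows that $-N_{\cdot1}$ has a negative coordinate. This vector is a generator of a complementary cone of $N$ with nonempty interior. That cone therefore contains a nondegenerate vector $x$ with a negative coordinate. By 3.6, $(x,N)$ has exactly one solution. By 2.4(ii), $N$ is a Q-matrix, and hence so is $M$. ∎

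3.8. *Example.* Let $n\geqslant4$. Replacing $K$ by $DKD$, where $D$ is diagonal with entries $\pm1$, replaces $k^\alpha$ by $Dk^\alpha$. We can therefore arrange that $|\sigma|,|\tau|\geqslant2$.

Take $M$ as in Lemmas 3.2 and 3.3, and let $q$ be a column of $(I,-M)$. Then $C_\alpha^{-1}q$ is a unit vector or a column of $-N$, and neither satisfies (4). So $M$ is a Q-matrix that passes all $2n$ tests of [12, Paragraph 4.9] and is not a P-matrix. This agrees with the range $n>3$ found in [9].

## 4. ON THE HYPERPLANES OF FLAT CONES THROUGH A COMMON POINT

4.1. Many of the hyperplanes $p_\alpha^\perp$ can contain the same nonzero vector. For instance, a column of $(I,-K)$ lies in the hyperplanes of all odd sets in a subcube of dimension $n-1$. We show that, for generic $K$, a collection of subcubes of small total dimension accounts for all but $O(n^2)$ of the hyperplanes through any nonzero point.

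For vector configurations that are generic without restriction, the analogous incidences were determined by Athanasiadis [1]. That result does not apply here, since the flat cones exist only because of skew-symmetry.

4.2. THEOREM. *Let $K$ be a generic skew-symmetric matrix of order $n\geqslant2$, let $q\in R^n$ be nonzero, and let*

$$\mathcal A=\{\alpha\text{ odd}: p_\alpha^Tq=0\}.$$

*There are an integer $\rho\geqslant1$ and subcubes $F_1,\dots,F_r$ (possibly none), of dimensions $c_i\geqslant2$, such that*

$$\sum_{i=1}^r(c_i-1)=n-1-\rho$$

*and at most $2\rho(\rho+1)$ members of $\mathcal A$ lie outside $F_1\cup\dots\cup F_r$.*

*Proof.*

4.3. For $\alpha\in\mathcal A$, the set

$$L_\alpha=\{z\in R^n:\ z_{\bar\alpha}=0,\ (Kz+q)_\alpha=0\}$$

is an affine line with direction $p_\alpha$. We first construct $n\times n$ matrices $T(\xi)$, linear in $\xi\in R^n$ and independent of $\alpha$, such that

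$$T(\xi)p_\alpha=(\xi^Tz)\,p_\alpha-(\xi^Tp_\alpha)\,z\qquad(\alpha\in\mathcal A,\ z\in L_\alpha). \tag{6}$$

Let $K'$ range over the skew-symmetric matrices near $K$. Take for $p_\alpha(K')$ a fixed column of $\operatorname{adj}K'_{\alpha\alpha}$, extended by zeros. Its entries are integer polynomials in $K'$. By genericity, any minor of the matrix with columns $p_\alpha(K')$, $\alpha\in\mathcal A$, that vanishes at $K$ vanishes identically. This matrix therefore has constant rank near $K$. Projecting $q$ onto the orthogonal complement of its columns gives a smooth function $q(K')$ with

$$q(K)=q,\qquad p_\alpha(K')^Tq(K')=0\quad(\alpha\in\mathcal A).$$

Fix $\alpha\in\mathcal A$ and $j\in\alpha$. There is a unique vector $z(K')$, supported in $\alpha\setminus\{j\}$, for which $K'z(K')+q(K')$ vanishes on $\alpha\setminus\{j\}$. It depends smoothly on $K'$. The vector $K'z(K')+q(K')$ is orthogonal to $p_\alpha(K')$, so its $j$th coordinate vanishes too. In particular $z=z(K)$ lies on $L_\alpha$.

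Differentiate at $K$ in a skew-symmetric direction $E$, and write $\dot q(E)$ and $\dot z$ for the derivatives. This gives $(Ez+K\dot z+\dot q(E))_\alpha=0$. Since $\dot z$ is supported in $\alpha$, we have $p_\alpha^TK\dot z=0$. Hence

$$p_\alpha^T\dot q(E)=-p_\alpha^TEz .$$

Define $T(\xi)$ by requiring $\eta^TT(\xi)u=u^T\dot q(\xi\eta^T-\eta\xi^T)$ for all $\eta,u\in R^n$. The last display then gives (6) at the point $z(K)$. The right-hand side of (6) does not change when $z$ moves along $L_\alpha$, so (6) holds as stated.

4.4. Identify $(\xi,t)\in\mathbb C^{n+1}$ with the affine function $z\mapsto\xi^Tz+t$. Let $V_\alpha$ be the subspace of those functions that vanish on $L_\alpha$. The $V_\alpha$ are distinct subspaces of codimension two. Put

$$\Phi(\xi,t)=\det\bigl(T(\xi)+tI\bigr).$$

This is a homogeneous polynomial of degree $n$, monic in $t$. If $(\xi,t)\in V_\alpha$, then (6) gives $(T(\xi)+tI)p_\alpha=0$. Thus $\Phi$ vanishes on $V_\alpha$ for every $\alpha\in\mathcal A$.

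4.5. Let $z^1,\dots,z^r$ be the distinct points that lie on at least two of the lines $L_\alpha$. Put $w^i=Kz^i+q$ and

$$F_i=\{\alpha\subset[n]:\ z^i_{\bar\alpha}=0,\ w^i_\alpha=0\}.$$

This is a subcube with free set $J_i=\{j:z^i_j=w^i_j=0\}$. It contains two odd sets, so its dimension $c_i$ is at least two. Its odd members are exactly the $\alpha\in\mathcal A$ with $z^i\in L_\alpha$.

Let $W_i$ be the span of the $p_\alpha$ for odd $\alpha\in F_i$. Choose an even $\beta\in F_i$. For $j\in J_i$, the vector $p_{\beta\triangle\{j\}}$ is orthogonal to all columns of $C_\beta(K)$ other than the $j$th. Its transpose is therefore a nonzero multiple of the $j$th row of $C_\beta(K)^{-1}$. Hence $\dim W_i\geqslant c_i$.

By (6), for real $\xi$ the matrix $T(\xi)$ acts on $W_i\cap\xi^\perp$ as multiplication by $\xi^Tz^i$. For $\xi$ in a dense subset of $R^n$, these $r$ eigenvalues are distinct and $\xi,q$ are linearly independent. The spaces $W_i\cap\xi^\perp$ then form a direct sum inside $q^\perp\cap\xi^\perp$. Consequently $\sum(c_i-1)\leqslant n-2$, and

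$$\rho=n-1-\sum_i(c_i-1)$$

is at least one.

For the same $\xi$, the polynomial $\Phi(\xi,\cdot)$ is divisible by $\prod_i(t+\xi^Tz^i)^{c_i-1}$. This product is monic in $t$, so the remainder of the division is a polynomial in $(\xi,t)$. It vanishes for a dense set of $\xi$, and hence identically. Thus

$$\Phi(\xi,t)=\Psi(\xi,t)\prod_{i=1}^r(t+\xi^Tz^i)^{c_i-1},$$

where $\Psi$ is a nonzero homogeneous polynomial of degree $\rho+1$.

4.6. Call $\alpha\in\mathcal A$ *isolated* if it lies in no $F_i$. Then no $z^i$ lies on $L_\alpha$, so no factor $t+\xi^Tz^i$ vanishes identically on $V_\alpha$. Some factor $G$ of $\Psi$, irreducible over $\mathbb C$, must therefore vanish on $V_\alpha$. We count the isolated $\alpha$ belonging in this way to a given factor $G$ of degree $d$.

*Case* 1: $d=1$. If $G$ vanishes on $V_\alpha$, its coefficient vector lies in the complex span of $(p_\alpha,0)$ and $(z,1)$, where $z\in L_\alpha$. Suppose that this happens for two sets $\alpha\neq\beta$. The two spans are defined over the reals, so they share a nonzero real vector. Its last coordinate is not zero, because $p_\alpha$ and $p_\beta$ are not parallel. Hence $L_\alpha$ meets $L_\beta$, and neither set is isolated. So at most one isolated set belongs to $G$.

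*Case* 2: $d\geqslant2$. Let $a_j,b_j\in\mathbb C^{n+1}$ be the affine functions $z_j$ and $(Kz+q)_j$. We claim that, for some $j$, neither of the directional derivatives $\partial_{a_j}G$ and $\partial_{b_j}G$ is the zero polynomial.

Otherwise $G$ is invariant under translation along $n$ vectors, one from each pair $\{a_j,b_j\}$. Their $\xi$-parts are the columns of some $C_\beta(K)$, which has rank at least $n-1$. Then $G$ is a homogeneous polynomial in at most two linear coordinates. It splits into linear factors over $\mathbb C$, contrary to irreducibility. This proves the claim.

Fix such a $j$. Every $V_\alpha$ contains $a_j$ or $b_j$. If $G$ vanishes on $V_\alpha$, so does the corresponding derivative. Each of the two derivatives has degree $d-1$ and is coprime to $G$. By 2.4(iv), $G$ vanishes on at most $2d(d-1)$ of the subspaces $V_\alpha$.

In both cases the count is at most $2d\rho$, since $\rho\geqslant1$ and $d\leqslant\rho+1$. The degrees of the factors of $\Psi$ add up to $\rho+1$. Hence there are at most $2\rho(\rho+1)$ isolated sets. ∎

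## 5. THE LOWER BOUND FOR ANALYTIC TEST SETS

5.1. We can now prove the main theorem. It is local: the test vectors need only be defined near one skew-symmetric matrix, for example near the zero matrix.

5.2. THEOREM. *Let $n\geqslant2$, and let $\Omega\subset R^{n\times n}$ be an open set containing a skew-symmetric matrix. Let $q^1,\dots,q^s\colon\Omega\to R^n$ be real-analytic, where*

$$s<\frac{2^{n-1}-1}{5(n-1)^2}.$$

*Then $\Omega$ contains a nondegenerate Q-matrix $M$ with exactly one negative principal minor such that each problem $(q^i(M),M)$ has exactly one solution. Moreover, $M$ can be chosen outside the zero set of any given nonzero polynomial $g$.*

*Proof.*

5.3. Fix a generic skew-symmetric $K\in\Omega$. Call a subset of $R^{n\times n}$ *Zariski dense* if no nonzero polynomial vanishes on it. If finitely many sets cover a nonempty open set, one of them is Zariski dense.

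Let $q$ be analytic near $K$, and let $\alpha$ be odd and mixed. Consider the directions $S$ for which, along some sequence $\varepsilon\downarrow0$,

$$q(K+\varepsilon S)=C_\alpha(K+\varepsilon S)\,x(\varepsilon)\quad\text{with } x(\varepsilon)\text{ satisfying (4)}. \tag{7}$$

We say that $q$ *detects* $\alpha$ if these directions form a Zariski dense set. Let $\mathcal D$ be the family of sets detected by $q$. We shall show that

$$|\mathcal D|\leqslant5(n-1)^2. \tag{8}$$

5.4. Let $F$ be a subcube with free set $J$, where $|J|\geqslant2$, and choose an even $\beta\in F$. For $M$ near $K$ put

$$\widetilde M=(M^\beta)_{JJ},\qquad y(M)=\bigl(C_\beta(M)^{-1}q(M)\bigr)_J .$$

Both depend analytically on $M$. By 2.6, $\widetilde K$ is a generic skew-symmetric matrix. Write $\widetilde p_\gamma$, for odd $\gamma\subset J$, for its vectors from 2.7. Let $\mathcal D_F$ consist of the members of $\mathcal D\cap F$ that are mixed on $J$. We claim that there is a nonzero $\widetilde q\in R^J$ with

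$$\widetilde p_{\alpha\triangle\beta}^{\,T}\,\widetilde q=0\qquad\text{for all }\alpha\in\mathcal D_F. \tag{9}$$

We may assume that $\mathcal D_F$ is nonempty. Let $\alpha\in\mathcal D_F$ and $\gamma=\alpha\triangle\beta\subset J$. By (2), the columns of $C_\beta^{-1}C_\alpha$ with index $j\notin J$ are the unit vectors $I_{\cdot j}$, and

$$\bigl(C_\beta^{-1}C_\alpha x\bigr)_J=C_\gamma(\widetilde M)\,x_J\qquad\text{for all }x\in R^n. \tag{10}$$

Taking $M=K$ and $x=k^\alpha$ shows that $k^\alpha_J$ spans the kernel of $C_\gamma(\widetilde K)$. This vector has entries of both signs, so the kernel contains no nonzero nonnegative vector. By compactness, there is a $\delta>0$ such that

$$\|C_\gamma(\widetilde M)u\|\geqslant\delta\|u\|\qquad\text{for all }u\geqslant0\text{ and all }M\text{ near }K. \tag{11}$$

Let $S$ be a direction satisfying (7). Since $J$ meets both $\sigma$ and $\tau$, condition (4) gives $x_J(\varepsilon)\neq0$. By (10) and (11), $y$ does not vanish identically near $K$. As $y$ is analytic, its Taylor series at $K$ has a nonzero homogeneous term $h$ of least degree $m\geqslant0$. Thus

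$$y(K+\varepsilon S)=\varepsilon^mh(S)+O(\varepsilon^{m+1}).$$

The polynomial map $h$ does not depend on $\alpha$.

By (10) and (11), the vectors $\varepsilon^{-m}x_J(\varepsilon)$ are bounded. Passing to a convergent subsequence shows that $h(S)$ lies in the range of $C_\gamma(\widetilde K)$. Hence $\widetilde p_\gamma^{\,T}h(S)=0$. This holds on a Zariski dense set of directions, and therefore for all $S$. Any nonzero value of $h$ now serves as $\widetilde q$ in (9).

5.5. We prove by induction on $c$ that

$$|\mathcal D\cap F|\leqslant5(c-1)^2$$

for every subcube $F$ of dimension $c\geqslant2$.

Apply Theorem 4.2 to $\widetilde K$ and the vector $\widetilde q$ in (9), and carry the result back to $F$ by $\gamma\mapsto\gamma\triangle\beta$. We obtain $\rho\geqslant1$ and subcubes of $F$, of dimensions $c_i\geqslant2$ with $\sum(c_i-1)=c-1-\rho$, that cover all but at most $2\rho(\rho+1)$ members of $\mathcal D_F$. Each $c_i$ is less than $c$. In particular there are no such subcubes when $c=2$, which starts the induction.

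By Lemma 2.8, at most one member of $\mathcal D\cap F$ lies outside $\mathcal D_F$. Therefore

$$|\mathcal D\cap F|\leqslant1+2\rho(\rho+1)+5\sum_i(c_i-1)^2\leqslant5\rho^2+5(c-1-\rho)^2\leqslant5(c-1)^2 .$$

The case $c=n$ is (8).

5.6. Suppose that no matrix $M$ as in the theorem exists. Let $\alpha$ be odd and mixed. Remove from $U_\alpha$ the zero set of the lowest nonzero homogeneous Taylor term of $g$ at $K$. A nonempty open set $U'_\alpha$ remains.

Let $S\in U'_\alpha$. By Lemmas 3.2 and 3.3, for all small $\varepsilon>0$ the matrix $M=K+\varepsilon S$ is a nondegenerate Q-matrix in $\Omega$ with exactly one negative principal minor. Also $g(M)\neq0$. By our supposition, some problem $(q^i(M),M)$ has more than one solution. One index $i$ occurs for a sequence $\varepsilon\downarrow0$, and by Lemma 3.3 the pair $q^i,S$ satisfies (7).

Thus $U'_\alpha$ is covered by $s$ sets of directions, one for each test vector, and one of these sets is Zariski dense. So every mixed odd set is detected by some $q^i$. Lemma 2.8 and (8) give

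$$2^{n-1}-1\leqslant5s(n-1)^2,$$

contrary to the hypothesis on $s$. ∎

5.7. COROLLARY. *For $n\geqslant2$, every weak test set of real-analytic vectors has at least $2^n/(10n^2)$ members. The same holds for vectors of rational functions of $M$, even if the test set is required to be correct only where all the denominators are nonzero.*

*Proof.* Since $2^{1-n}\leqslant1/n$, we have $1-2^{1-n}\geqslant(1-1/n)^2$. The threshold in Theorem 5.2 is therefore at least $2^n/(10n^2)$.

For rational vectors, write $q^i=f^i/g_i$ with $f^i$ a polynomial vector and $g_i$ a nonzero polynomial. Apply the theorem to the vectors $g_if^i=g_i^2q^i$, with $g=\prod g_i$. Multiplying a right-hand side by a positive number does not change the number of solutions. ∎

5.8. *Note.* Analyticity was used only in 5.4, to ensure that a function $y$ that is not identically zero near $K$ has a nonzero Taylor series there. Theorem 6.3 shows that the conclusion fails without a hypothesis of this kind.

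## 6. ON THE SHARPNESS OF THE LOWER BOUND

6.1. Two simple constructions delimit Corollary 5.7. The first is a standard use of the degree. The second merges the tests of the first by means of smooth cutoff functions.

6.2. THEOREM. *The $2^n$ vectors $C_\alpha(M)e$, $\alpha\subset[n]$, form a test set.*

*Proof.* Let $M$ pass all these tests. If $C_\alpha u=0$ for some $u\neq0$, then $C_\alpha e=C_\alpha(e+tu)$, and small values of $t$ give infinitely many solutions. Hence $M$ is nondegenerate.

In the unique solution for $q=C_\alpha e$, all $n$ variables belonging to $C_\alpha$ are positive. So $q$ lies in the interior of the cone of $\alpha$ and in no other complementary cone. The cones are closed, so the same is true of nondegenerate vectors near $q$. By 2.4(iii), $\operatorname{sign}d_\alpha(M)$ equals the degree of $M$ for every $\alpha$. Since $d_\emptyset=1$, all principal minors are positive. ∎

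6.3. THEOREM. *There is a test set of $n^2+1$ vectors of class $C^\infty$.*

*Proof.* Let $B_\alpha$ be the set of matrices that do not pass the test $C_\alpha(M)e$. These sets are semialgebraic. By Theorem 6.2, their union $B$ is the set of matrices that are not P-matrices.

By semialgebraic stratification [2, Section 9.1], $R^{n\times n}$ has a finite partition into strata with two properties. Each $B_\alpha$ is a union of strata, and the closure of a stratum adds to it only strata of smaller dimension. For each stratum $X\subset B$, choose $\alpha(X)$ with $X\subset B_{\alpha(X)}$.

Let $O_X$ be the open set of matrices strictly closer to $X$ than to every other stratum of the same dimension. Then $X\subset O_X$, and the sets $O_X$ for strata of one dimension are pairwise disjoint. Choose a $C^\infty$ function $\varphi_X$ that is positive on $O_X$ and zero elsewhere. For $d=0,\dots,n^2$, put

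$$q^d(M)=\sum_{X\subset B,\ \dim X=d}\varphi_X(M)\,C_{\alpha(X)}(M)e .$$

If $M$ is not a P-matrix, it lies in some stratum $X\subset B$, of dimension $d$ say. Then $q^d(M)$ is a positive multiple of $C_{\alpha(X)}(M)e$, so $M$ does not pass the test $q^d$. ∎

6.4. *Note.* The least size of a polynomial, rational, or real-analytic test set thus lies between $2^n/(10n^2)$ and $2^n$, with or without the Q-matrix hypothesis. We have not determined the polynomial factor.

## 7. ON TEST SETS COMPUTED IN POLYNOMIAL TIME

7.1. An algorithm can branch on the entries of $M$, and so can escape Theorem 5.2. Say that an algorithm *computes weak test sets* if, given a rational square matrix $M$, it outputs a list of rational vectors with the following property. Whenever $M$ is a Q-matrix but not a P-matrix, $(q,M)$ has more than one solution for some $q$ in the list.

The algorithm need not identify this $q$ or solve any complementarity problem. We construct matrices for which a successful $q$ nevertheless reveals the answer to a hard problem, through the order of its coordinates.

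7.2. THEOREM. *Weak test sets can be computed in deterministic polynomial time if and only if $\mathsf P=\mathsf{NP}$.*

*Proof.*

7.3. We use the NP-complete subset sum problem [6]. Given positive integers $a_1,\dots,a_m$ and an integer $b$ with $0<b<\sum a_i$, it asks whether $a^Tx=b$ for some $x\in\{0,1\}^m$. Put $\lambda=(\sum a_i)^2$ and, for $x,y\in\{0,1\}^m$,

$$f(x,y)=(a^Tx-b)(a^Ty-b)+\lambda\sum_i(x_i+y_i-2x_iy_i).$$

The first term has absolute value less than $\lambda$, and the sum counts the positions where $x$ and $y$ differ. So $f$ is a nonnegative integer, and it is zero exactly when $x=y$ and $a^Tx=b$. With $g=\lambda e-ba$ and $H=aa^T-2\lambda I$,

$$f(x,y)=b^2+g^Tx+y^T(g+Hx).$$

Consider the matrix of order $2m+1$

$$M=\begin{bmatrix}b^2&g^T&e^T\\-e&I&0\\-g&-H&I\end{bmatrix}.$$

Take the principal submatrix on the first index, the indices selected by $x$ in the second block, and those selected by $y$ in the third. Its lower right part is triangular with unit diagonal, and the Schur complement of that part is $f(x,y)$. Its determinant is therefore $f(x,y)$. Hence, if the subset sum instance is solvable, $M$ is not a P-matrix.

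7.4. Write $z=(t,u,v)$ and $q=(q_0,q',q'')$ according to the blocks. For a given $t$, the conditions of (1) in the last two blocks have the unique solution

$$u(t)=(te-q')^+,\qquad v(t)=\bigl(tg+Hu(t)-q''\bigr)^+ .$$

The first coordinate of $w$ is then

$$\varphi(t)=q_0+b^2t+g^Tu(t)+e^Tv(t).$$

The solutions of $(q,M)$ correspond to the numbers $t\geqslant0$ with $\varphi(t)\geqslant0$ and $t\varphi(t)=0$.

The function $\varphi$ is continuous and piecewise linear. Except at finitely many points, its derivative is $f(x,y)$, where $x$ and $y$ indicate the positive coordinates of $u(t)$ and $v(t)$. So $\varphi$ is nondecreasing. For large $t$ we have $x=e$, and the slope is at least one. Either $\varphi(0)\geqslant0$ or $\varphi$ has a positive zero. Hence $M$ is a Q-matrix.

Suppose that $t_1<t_2$ both give solutions. Then $0\leqslant\varphi(t_1)\leqslant\varphi(t_2)=0$, so $\varphi$ vanishes on $[t_1,t_2]$. At some $t$ in this interval, therefore, $f(x,y)=0$. The set $\{i:q'_i<t\}$ then solves the subset sum instance. It is nonempty, so it equals $\{i:q'_i\leqslant q'_j\}$ for some $j$.

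7.5. Given a polynomial-time algorithm for weak test sets, run it on $M$. For each output vector $q$ and each $j$, check whether the $a_i$ with $q'_i\leqslant q'_j$ add up to $b$. By 7.3 and 7.4, some check succeeds if the instance is solvable, and plainly none succeeds otherwise. Hence $\mathsf P=\mathsf{NP}$.

7.6. Conversely, suppose that $\mathsf P=\mathsf{NP}$. We can then find in polynomial time a set $\alpha$ with $d_\alpha(M)\leqslant0$, if there is one. If there is none, output $q=0$. Otherwise, by deleting elements one at a time, we may assume that $d_{\alpha\setminus\{j\}}(M)>0$ for some $j\in\alpha$.

Compute the vector $x$ supported in $\alpha$ with $x_j=1$ and $(Mx)_{\alpha\setminus\{j\}}=0$. Then $(Mx)_j=d_\alpha/d_{\alpha\setminus\{j\}}\leqslant0$, so $x_i(Mx)_i\leqslant0$ for all $i$. Following Gale's argument in [12, Theorem 4.2], output

$$q=(Mx)^+-Mx^+ .$$

For this $q$, the pairs $\bigl((Mx)^+;x^+\bigr)$ and $\bigl((-Mx)^+;(-x)^+\bigr)$ are distinct solutions of (1). ∎
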